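# The revised volume algorithm: stalling, and a stepsize rule giving primal-dual convergence at rate 1/t

Claude

*Autonomous unpublished manuscript*

**Abstract.** The revised volume algorithm (RVA) of Bahiense, Maculan and Sagastizábal maximizes the Lagrangian dual of a linear program and averages the subproblem solutions into a primal estimate. Its convergence theorem assumes infinitely many serious steps and concerns a dual subsequence. We show that without this assumption RVA can stall at a nonoptimal point. We then give a remedy: double the stepsize while the one-dimensional subproblem of RVA has a negative optimal value. Suppose the linear program is feasible, its easy constraints define a polytope, and the oracle returns vertices. Then RVA with this rule either finds an exact primal-dual solution, or its dual iterates converge and the dual gap, the primal infeasibility and the distance to the primal solution set are all $O(1/t)$, with constants depending on the run. We also locate, within a factor of 60, the worst-case threshold above which a constant stepsize ensures dual convergence. Finally, the bundle variant BVA can have primal infeasibility of order $1/\sqrt t$, whatever its stepsizes.

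**Key words.** volume algorithm – bundle methods – primal recovery – convergence rates

## 1. Introduction

We are concerned with feasible linear programs

$$\min\ \langle c,x\rangle\quad\text{subject to}\quad Ax=b,\quad x\in\Psi, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $\Psi\subset\mathbb R^n$ is a polytope over which linear functions are easy to minimize. The Volume Algorithm of Barahona and Anbil [2] dualizes $Ax=b$ and moves along an average of past supergradients. The same weights, applied to the subproblem solutions, give a primal estimate $z_t$.

Bahiense, Maculan and Sagastizábal [1] added a measure of expected gain and a rule for the weights, obtaining RVA. Their main result [1, Theorem 2, Corollary 1] gives a maximizing dual subsequence when there are infinitely many serious steps, the stepsizes are bounded, and their sum over the serious steps diverges. Two questions remain:

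- what happens when the serious steps cease;
- whether $z_t$ approaches the solution set of (1), and how fast.

For the first question, [1, Lemma 4] assumes that the sampling points and the supergradients converge. Regarding this as incomplete, the authors turn to a two-cut bundle method, BVA.

We answer both questions for RVA itself, assuming that the oracle returns vertices of $\Psi$.

- RVA can stall at a nonoptimal point, even under the hypotheses of [1, Lemma 4] (Proposition 1).
- A doubling rule for the stepsize prevents this. Unless an exact solution is found, the whole dual sequence converges and the primal and dual errors are $O(1/t)$ (Theorem 1). The rule needs no problem constants and no additional oracle calls. Nothing is assumed about the number of serious steps, and the dual solution set may be unbounded.
- With a constant stepsize the same conclusions hold unless the run stalls (Corollary 1). An explicit lower bound on the stepsize, tight within a factor of 60, guarantees dual convergence (Theorem 2).

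Later analyses of volume-type methods use a variable target value [12] or couple the weights to the stepsizes [6]. To our knowledge they do not cover the weights of RVA. For proximal bundle methods with a constant stepsize, Díaz and Grimmer [7] reach accuracy $\epsilon$ in $O(1/\epsilon)$ iterations under sharp growth, but this bounds only our dual gap. Liang [11] bounds a primal-dual gap in $O(1/\epsilon^2)$ iterations. Both analyses need valid cutting planes, which RVA lacks. For the dual subgradient method, Supittayapornpong, Huang and Neely [16] recover primal solutions in $O(1/\epsilon)$ iterations when the multiplier is unique and the stepsize is tuned to $\epsilon$. Theorem 1 needs neither condition, and its primal rate is false for BVA (Proposition 2).

Our rates are asymptotic, and we do not claim that $1/t$ is optimal among all methods. Large bundles, for instance, give linear dual convergence [13].

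Section 2 collects preliminary facts. Section 3 describes RVA and shows how it stalls. Section 4 introduces the stepsize rule, and Section 5 proves the main theorem. Constant stepsizes and BVA are treated in Section 6.

## 2. Elements of duality and averaging

### 2.1. The dual function

Let

$$L(x,\pi):=\langle c,x\rangle+\langle Ax-b,\pi\rangle,\qquad \theta(\pi):=\min_{x\in\Psi}L(x,\pi). \tag{2}$$

By linear programming duality, $\theta$ attains its maximum $\theta^\star$, which is the optimal value of (1). We write $\mathcal P^\star$ and $\mathcal X^\star$ for the dual and primal solution sets.

Throughout, the oracle returns a minimizing vertex in (2), with ties broken arbitrarily. Let $\mathcal V$ be the finite set of nonzero vectors $Ax-b$ with $x$ a vertex of $\Psi$. Let $G:=\max_{x\in\Psi}\|Ax-b\|$, a Lipschitz constant of $\theta$.

Hoffman's theorem [9] states that the distance to the solution set of a solvable finite linear system is at most a constant times the largest violation. We may therefore fix $\sigma>0$ such that

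$$\theta^\star-\theta(\pi)\ge\sigma\operatorname{dist}(\pi,\mathcal P^\star)\ \text{ for all }\pi,\qquad \|v\|\ge\sigma\ \text{ for all }v\in\mathcal V. \tag{3}$$

We set $\rho:=G/\sigma$. Constants in $O(\cdot)$ may depend on the data and on the run, but not on the iteration index.

### 2.2. Recursive averages

Let $\alpha_t\in[0,1]$. We use two elementary facts.

**(A1)** If $\sum\alpha_t=\infty$ and $y_{t+1}\le(1-\alpha_t)y_t+\alpha_tr_t$ for large $t$, then $\limsup y_t\le\limsup r_t$.

**(A2)** Suppose $\sum\alpha_t<\infty$ and $y_t\to0$. If $\alpha_t<1$ and $y_{t+1}\ge(1-\alpha_t)y_t$ for all $t\ge T$, then $y_t\le0$ for all $t\ge T$.

They hold because the tails of $\prod(1-\alpha_t)$ vanish in the first case and are positive in the second.

## 3. On the revised volume method

### 3.1. The algorithm RVA

This is the method of [1, Section 5.1], with the stability center indexed by the iteration.

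STEP 0. Choose $m_1\in(0,1)$, $\pi_0\in\mathbb R^m$ and $s_1>0$. Call the oracle at $\pi_0$ to get $x_0$ and $v_0:=Ax_0-b$. Set $\hat\pi_1=p_1=\pi_0$, $z_1=x_0$, $w_1=v_0$, $\varepsilon_1=0$ and $t=1$.

STEP 1. Set $\pi_t:=\hat\pi_t+s_tw_t$ and $\delta_t:=s_t\|w_t\|^2+|\langle w_t,\hat\pi_t-p_t\rangle|+\varepsilon_t$.

STEP 2. Call the oracle at $\pi_t$ to get $x_t$ and $v_t:=Ax_t-b$.

STEP 3. If $\theta(\pi_t)\ge\theta(\hat\pi_t)+m_1\delta_t$, set $\hat\pi_{t+1}:=\pi_t$ (*serious step*). Otherwise set $\hat\pi_{t+1}:=\hat\pi_t$ (*null step*).

STEP 4. Choose $s_{t+1}>0$. With $E_t:=\langle v_t,\hat\pi_{t+1}-\pi_t\rangle$ and $\hat E_t:=\langle w_t,\hat\pi_{t+1}-p_t\rangle+\varepsilon_t$, let $\alpha_t$ solve

$$\min_{\alpha\in[0,1]}\ \frac{s_{t+1}}2\|\alpha v_t+(1-\alpha)w_t\|^2+\alpha E_t+(1-\alpha)\hat E_t. \tag{4}$$

Set

$$\begin{aligned}(z_{t+1},w_{t+1},p_{t+1})&:=\alpha_t(x_t,v_t,\pi_t)+(1-\alpha_t)(z_t,w_t,p_t),\\ \varepsilon_{t+1}&:=\alpha_t(1-\alpha_t)\langle v_t-w_t,p_t-\pi_t\rangle+(1-\alpha_t)\varepsilon_t.\end{aligned}$$

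Increase $t$ by 1 and return to Step 1. □

### 3.2. Basic relations

The two planes used by RVA are

$$\ell_t(\pi):=\langle v_t,\pi-\pi_t\rangle,\qquad C_t(\pi):=\langle w_t,\pi-p_t\rangle+\varepsilon_t.$$

The first satisfies the supergradient inequality

$$\ell_t(\pi)=L(x_t,\pi)-\theta(\pi_t)\ge\theta(\pi)-\theta(\pi_t). \tag{5}$$

With the second we define

$$a_t:=C_t(\hat\pi_t),\qquad \Phi_t:=a_t+\frac{s_t}2\|w_t\|^2,\qquad g_t:=C_t(\pi_t)=a_t+s_t\|w_t\|^2.$$

Progress is measured by the nonincreasing quantities $\Delta_t:=\theta^\star-\theta(\hat\pi_t)$ and $D_t:=\Delta_t/\sigma$, and by the average gap

$$h_1:=\Delta_1,\qquad h_{t+1}:=\alpha_t(\theta^\star-\theta(\pi_t))+(1-\alpha_t)h_t.$$

Items (i) and (v) below rework Proposition 1 and the proof of Theorem 2(iv) in [1].

**Lemma 1.** *For any stepsizes the following hold.*

*(i) $C_{t+1}=\alpha_t\ell_t+(1-\alpha_t)C_t$, so $\Phi_{t+1}$ is the optimal value of (4). Also $w_t=Az_t-b$ and $C_t=L(z_t,\cdot)-\theta^\star+h_t$.*

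*(ii) $0\le\theta^\star-\theta(p_t)\le h_t\le C_t(q)$ for all $q\in\mathcal P^\star$, and*

$$a_t\ge h_t-\|w_t\|D_t,\qquad (s_t\|w_t\|-D_t)^2+2s_th_t\le D_t^2+2s_t\Phi_t. \tag{6}$$

*(iii) $\max\{g_t,s_t\|w_t\|^2\}\le\delta_t\le g_t+2\|w_t\|\|p_t-\hat\pi_t\|$ and $s_t\langle v_t,w_t\rangle\le\Delta_t$.*

*(iv) $g_{t+1}\le\ell_t(\pi_{t+1})$, with equality if $\alpha_t>0$.*

*(v) If $j\le t$ and $s_i\le\bar s$ for $j\le i<t$, then $\|\hat\pi_t-\hat\pi_j\|\le2D_j+\sqrt{2\bar s\Delta_j/m_1}$.*

*Proof.* (i) Both sides of the first identity have slope $w_{t+1}$ and value $\varepsilon_{t+1}$ at $p_{t+1}$. The last two identities follow by induction, using (5).

(ii) Concavity gives $\theta^\star-\theta(p_t)\le h_t$. Since $L(z_t,q)\ge\theta^\star$, item (i) gives $C_t(q)\ge h_t$. Taking $q$ nearest to $\hat\pi_t$ proves the first inequality in (6). The second is a rearrangement of it.

(iii) By (i) and (ii), $\varepsilon_t=C_t(p_t)\ge\theta(p_t)-\theta^\star+h_t\ge0$. The bounds on $\delta_t$ now follow from its definition. For the last claim take $\pi=\hat\pi_t$ in (5).

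(iv) The derivative of the objective of (4) at $\alpha_t$ is $d=\ell_t(\pi_{t+1})-C_t(\pi_{t+1})$, and $\ell_t(\pi_{t+1})-g_{t+1}=(1-\alpha_t)d$. Optimality gives $d\ge0$ if $\alpha_t=0$, and $d=0$ if $0<\alpha_t<1$.

(v) Let $q\in\mathcal P^\star$ be nearest to $\hat\pi_j$. At a serious step $i$,

$$\|\hat\pi_{i+1}-q\|^2-\|\hat\pi_i-q\|^2=2s_i(\Phi_i-C_i(q))\le2s_i\delta_i\le2\bar s(\Delta_i-\Delta_{i+1})/m_1.$$

Sum over the serious steps with $j\le i<t$ and use $\|\hat\pi_j-q\|\le D_j$. □

Call iteration $t$ *terminal* if some $\alpha\in[0,1]$ satisfies $\alpha(v_t,E_t)+(1-\alpha)(w_t,\hat E_t)=0$. This can be checked in $O(m)$ operations. For such an $\alpha$, put $(z,p):=\alpha(x_t,\pi_t)+(1-\alpha)(z_t,p_t)$. Since $\alpha\ell_t+(1-\alpha)C_t\equiv0$, Lemma 1 and concavity give $Az=b$ and

$$\langle c,z\rangle=\alpha\theta(\pi_t)+(1-\alpha)(\theta^\star-h_t)\le\theta(p).$$

So $z$ and $p$ are exact solutions, and we stop. *From now on we consider only runs with no terminal iteration.* In such runs $\|v_t\|\ge\sigma$ for all $t\ge0$ and $C_t\not\equiv0$ for all $t\ge1$.

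Multiplying $(c,A,b)$ by $s>0$ and dividing all stepsizes by $s$ leaves $\pi_t,\hat\pi_t,p_t,z_t,\alpha_t,D_t$ unchanged. It multiplies $v_t,w_t,G,\sigma$ and all function values by $s$. Hence a constant stepsize can be *scaled* to 1.

If $s_t=s_{t+1}=1$, the objective of (4) equals

$$\Phi_t-\alpha g_t+\tfrac12\alpha^2\|v_t-w_t\|^2\quad\text{at a null step}, \tag{7}$$

$$\tfrac12\|w_t+\alpha(v_t-w_t)\|^2+(1-\alpha)g_t\quad\text{at a serious step}. \tag{8}$$

At a null step, $g_t>0$ thus implies $\alpha_t>0$. If moreover $\alpha_t<1$, then

$$g_t=\alpha_t\|v_t-w_t\|^2,\qquad \Phi_{t+1}=\Phi_t-\tfrac12\alpha_tg_t=(1-\alpha_t)\Phi_t+\tfrac12\alpha_ta_t. \tag{9}$$

The next lemma adapts the usual null-step estimate for bundle methods [10, 7]. We write $g^+:=\max\{g,0\}$.

**Lemma 2.** *Suppose $s_t=1$ for all large $t$, and let $V_t:=\Phi_t+2\Delta_t/m_1$. For all large $t$,*

$$g_t\le G(\|w_{t-1}\|+\|w_t\|),\qquad V_{t+1}\le V_t-\frac{(g_t^+)^2}{8G^2}. \tag{10}$$

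*Moreover, $\Phi_t$ has a limit $\Phi_\infty\le0$, and:*

*(i) if $\Phi_\infty=0$, then $w_t$, $a_t$, $h_t$ and $\delta_t$ tend to zero;*

*(ii) if $\Phi_\infty<0$, then $\liminf\|w_t\|>0$ and there are finitely many serious steps.*

*Proof.* The difference $\pi_t-\pi_{t-1}$ is $w_t$ or $w_t-w_{t-1}$, so Lemma 1(iv) gives the first inequality. In particular $g_t\le2G^2$. At a null step, take $\alpha=g_t^+/(4G^2)$ in (7). At a serious step, $\alpha=0$ in (8) gives $\Phi_{t+1}\le\Phi_t+\|w_t\|^2\le\Phi_t+\delta_t$, so $V_t-V_{t+1}\ge\delta_t\ge g_t^+$. This proves (10).

By (6), $V_t\ge-D_1^2/2$. Hence $V_t$ and $\Phi_t$ converge, and $g_t^+\to0$. Since $\Phi_t\le g_t$, we have $\Phi_\infty\le0$.

If $\Phi_\infty=0$, then $\|w_t\|^2=2(g_t-\Phi_t)\to0$ and $a_t\to0$, so $h_t\to0$ by (6). Lemma 1(v) shows that $\hat\pi_t$, and hence $\pi_t$ and $p_t$, are bounded. Thus $\delta_t\to0$ by Lemma 1(iii).

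If $\Phi_\infty<0$, the bound $\Phi_t\ge-\|w_t\|D_1$ keeps $\|w_t\|$ away from zero. Each serious step lowers $\Delta_t$ by at least $m_1\|w_t\|^2$, so there are finitely many. □

We say that a run with eventually constant stepsize *stalls* if $\Phi_\infty<0$.

### 3.3. An example of stalling

**Proposition 1.** *Let $m_1,\eta\in(0,1)$. There are an instance of (1), a constant $\sigma$ satisfying (3), a starting point and a constant stepsize $s\ge\eta\Delta_1/\sigma^2$ with the following property. For $t\ge2$ the vectors $\hat\pi_t,\pi_t,p_t,v_t,z_t$ do not depend on $t$, none of $\hat\pi_t,\pi_t,p_t$ is optimal, and $Az_t\ne b$.*

*Proof.* Take $0<e\le m_1$ and $H\ge\sqrt{3/m_1}$. Let $\Psi$ be the unit simplex of $\mathbb R^4$, and

$$A=\begin{pmatrix}1+e&1&0&0\\H&0&H&0\end{pmatrix},\qquad b=0,\qquad c=(0,e,e,1+3e).$$

For $\pi=(\mu,\nu)$ we have

$$\theta(\pi)=\min\{(1+e)\mu+H\nu,\ \mu+e,\ H\nu+e,\ 1+3e\}.$$

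Thus $\theta^\star=1+3e$ and $\mathcal P^\star=\{\mu\ge1+2e,\ H\nu\ge1+2e\}$. Each of these two inequalities is violated by at most $\theta^\star-\theta(\pi)$, so (3) holds with $\sigma^{-2}=1+H^{-2}$. Take $\pi_0=0$ and $s=1$. Then $\Delta_1/\sigma^2=(1+3e)(1+H^{-2})\le1/\eta$ for small $e$ and large $H$.

We get $\pi_1=v_0=(1+e,H)$, $v_1=(1,0)$ and $\theta(\pi_1)=1+2e<m_1H^2$. The step is null. Since $g_1=\|v_0\|^2>\|v_1-v_0\|^2$, (7) gives $\alpha_1=1$.

Hence $\pi_2=w_2=(1,0)$, $p_2=\pi_1$, $\varepsilon_2=0$ and $\delta_2=2+e$. Now $v_2=(0,H)$ and $\theta(\pi_2)=e<m_1\delta_2$, so this step is null too. Since $g_2=-e$, (7) gives $\alpha_2=0$, and iteration 2 repeats forever. No iteration is terminal, because no convex combination of $v_0,v_1,v_2$ vanishes. □

For $m_1<1/2$ this run meets all hypotheses of [1, Lemma 4], so that lemma does not hold as stated. Its proof uses the Silverman–Toeplitz theorem, which requires the weights of past iterates to fade. Here they do not.

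## 4. Towards a method that cannot stall

### 4.1. Choosing $s_t$

In a bundle method the subproblem corresponding to (4) has a nonnegative optimal value. RVA can recover this property through the freedom left in Step 4.

> **Rule (S).** Take as $s_{t+1}$ the first of $s_t,2s_t,4s_t,\dots$ for which the optimal value of (4) is nonnegative.

The rule is well defined. If every trial failed, the minimizers would have a cluster point $\alpha$ with $\alpha v_t+(1-\alpha)w_t=0$ and $\alpha E_t+(1-\alpha)\hat E_t\le0$. Then $\alpha\ell_t+(1-\alpha)C_t$ would be a nonpositive constant. It is nonnegative on $\mathcal P^\star$, so the iteration would be terminal.

### 4.2. An invariant region

We show that once $\Phi_t$ is large compared with $\Delta_t^2$, it stays above a fixed multiple of $\Delta_t$. When $\Phi_t>0$, put

$$\varphi_t:=\min\{\sqrt{s_t\Phi_t},\ s_t\sigma/4\}.$$

This quantity is not affected by scaling.

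**Lemma 3.** *Suppose $s_t=s_{t+1}=1$, $\Phi_t>0$ and $D_t\le\varphi_t/5$. Then:*

*(i) $\|w_t\|\le2\sqrt{\Phi_t}$ and $\|w_t\|\le4\rho\varphi_t$;*

*(ii) $\Phi_{t+1}\ge\alpha_t^2\sigma^2/4$;*

*(iii) $\Phi_{t+1}\ge(1-\alpha_t)\Phi_t$ at a serious step, and $\Phi_{t+1}\ge(1-\alpha_t)\Phi_t-\alpha_tD_t\sqrt{\Phi_t}$ at a null step;*

*(iv) $\Phi_{t+1}>0$ and $\varphi_{t+1}\ge\max\{1-\frac45\alpha_t,\frac35\}\varphi_t$.*

*Proof.* We drop the index $t$ and write $+$ for $t+1$. By (6), $\|w\|\le D+\sqrt{D^2+2\Phi}\le2\sqrt\Phi$. Together with $\|w\|\le G$, this gives (i). It also gives $a\ge-2D\sqrt\Phi$.

At a serious step, (8) and $w_+-(1-\alpha)w=\alpha v$ yield

$$\Phi_+=(1-\alpha)\Phi+\tfrac12\|w_+\|^2+\tfrac12(1-\alpha)\|w\|^2\ge(1-\alpha)\Phi+\tfrac14\alpha^2\|v\|^2,$$

which proves (ii) and (iii).

At a null step, expanding (7) yields

$$\Phi_+=\alpha^2\left(\tfrac12\|v\|^2-\langle v,w\rangle\right)+(1-\alpha)^2\Phi+\alpha(1-\alpha)a.$$

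The last two terms sum to at least $-\alpha^2D^2$. Since $\langle v,w\rangle\le\sigma D$ and $D\le\sigma/20$, (ii) follows. Item (iii) follows from (9) if $\alpha<1$, and from (ii) if $\alpha=1$.

For (iv), if $\alpha\ge1/2$ then (ii) gives $\varphi_+=\sigma/4\ge\varphi$. If $\alpha<1/2$, then (iii) gives $\Phi_+\ge(1-\frac65\alpha)\Phi\ge(1-\frac45\alpha)^2\Phi$. □

**Lemma 4.** *For each $M\ge0$ there is $\xi>0$, depending only on $M$, $\rho$ and $m_1$, with the following property. Suppose that*

$$\Phi_\tau>0,\qquad D_\tau\le\xi\varphi_\tau,\qquad\|p_\tau-\hat\pi_\tau\|\le Ms_\tau\sigma, \tag{11}$$

*and that from iteration $\tau$ on the stepsize is kept constant or updated by (S). Then there is $\Lambda>0$ such that, for all $t\ge\tau$,*

$$s_t=s_\tau,\qquad\Phi_t>0,\qquad\Delta_t\le\Lambda\Phi_t,\qquad\|p_t-\hat\pi_t\|\le\Lambda\sqrt{\Phi_t}.$$

*Proof.* Scale so that $s_\tau=1$. Choose $N$ with $N\ge378(M+2\rho+\sqrt{N/m_1})$, and set

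$$\xi:=\frac1{25N},\qquad X:=\frac\sigma{\varphi_\tau}\ge4,\qquad\Lambda:=NX,\qquad B:=X\left(M+2\rho+\sqrt{N/m_1}\right).$$

Then $8\le B\le\Lambda/378$. For $t\ge\tau$ we have $D_t\le\sigma/(25\Lambda)$, so

$$D_t^2\le\frac{\Delta_t}{25\Lambda},\qquad\frac{9\Delta_t}\Lambda<\varphi_\tau^2\le\frac{\sigma^2}{16}. \tag{12}$$

We prove by induction that

$$s_t=1,\qquad\Phi_t>0,\qquad\Phi_t+h_t\ge3\Delta_t/\Lambda. \tag{13}$$

For $t=\tau$ this follows from (12). Assume it holds for all indices $j$ with $\tau\le j\le t$.

By (6), $h_j\le\Phi_j+D_j^2/2$. With (12) and (13) this gives $\Phi_j\ge\Delta_j/\Lambda$. Hence $\Delta_j\le\Lambda\varphi_j^2$ and $D_j\le\varphi_j/5$. Lemma 3 therefore applies at each $j<t$, and at $t$ with the trial value $s_{t+1}=1$. It gives $\Phi_{t+1}>0$, so (S) accepts that value.

Next we bound $p_t-\hat\pi_t$. Lemma 1(v) gives $\|\hat\pi_t-\hat\pi_j\|\le(1+\sqrt{2\Lambda/m_1})\varphi_j$. With Lemma 3(i), (11) and $X\ge4$, we obtain

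$$\|\pi_j-\hat\pi_t\|\le B\varphi_j\quad(\tau\le j\le t),\qquad\|p_\tau-\hat\pi_t\|\le B\varphi_\tau.$$

If $\|p_j-\hat\pi_t\|\le5B\varphi_j$, then Lemma 3(iv) gives

$$\|p_{j+1}-\hat\pi_t\|\le5B\left(1-\tfrac45\alpha_j\right)\varphi_j\le5B\varphi_{j+1}.$$

Thus $\|p_t-\hat\pi_t\|\le5B\varphi_t\le\Lambda\sqrt{\Phi_t}$.

It remains to prove the last inequality of (13) at $t+1$. If $\varphi_t^2\ge9\Delta_t/\Lambda$, then $\Phi_{t+1}\ge\frac9{25}\varphi_t^2\ge3\Delta_{t+1}/\Lambda$, as required.

Otherwise $\varphi_t^2=\Phi_t<9\Delta_t/\Lambda$, by (12). Lemmas 1(iii) and 3(i) then give

$$\delta_t\le(3+20B)\Phi_t\le\Lambda\Phi_t/18\le\Delta_t/2.$$

At a null step it follows that $\theta^\star-\theta(\pi_t)\ge\Delta_t/2$, while $D_t\sqrt{\Phi_t}\le\Delta_t/4$. At a serious step, $\theta^\star-\theta(\pi_t)=\Delta_{t+1}$. In both cases Lemma 3(iii) gives

$$\Phi_{t+1}+h_{t+1}\ge(1-\alpha_t)(\Phi_t+h_t)+\alpha_t\Delta_{t+1}/4\ge3\Delta_{t+1}/\Lambda.$$

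This completes the induction, in the course of which all the stated bounds were proved. □

### 4.3. Reaching the region

**Lemma 5.** *Suppose that (S) is used from some iteration on, or that the stepsize is eventually constant and the run does not stall. Then, for some $M$ and the corresponding $\xi$, (11) holds for arbitrarily large $\tau$.*

*Proof.* The stepsizes are eventually nondecreasing. Lemma 1(v) gives $\max_{j\le t}\|\hat\pi_j\|=O(\sqrt{s_t})$, and so $\max_{j\le t}\|\pi_j\|=O(s_t)$. Since $p_t$ is an average of sampling points, the third condition of (11) holds at all iterations for some $M$.

Either $s_t\to\infty$, or $s_t$ is eventually constant and $\Phi_t\to0$ by Lemma 2. In the second case, scale the final stepsize to 1.

Suppose (11) fails at all large indices. Then $s_t\Phi_t\le D_t^2/\xi^2$ for large $t$. Indeed, in the first case eventually $D_t\le\xi s_t\sigma/4$, and in the second eventually $\varphi_t=\sqrt{\Phi_t}$ whenever $\Phi_t>0$. By (6),

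$$s_t\|w_t\|=O(D_t),\qquad s_t(h_t+|a_t|+|g_t|)=O(D_t^2). \tag{14}$$

Since $C_t\not\equiv0$, this forces $\Delta_t>0$ for all $t$. By (14) in the first case and Lemma 2(i) in the second, $w_t\to0$, $h_t\to0$ and $C_t\to0$ pointwise. In particular $\alpha_t>0$ infinitely often, since otherwise $C_t$ would eventually be a fixed nonzero function.

We claim that

$$(h_t+\delta_t)/\Delta_t\to0. \tag{15}$$

By (14) and Lemma 1(iii), this ratio is $O((D_t+\|p_t-\hat\pi_t\|)/s_t)$. There are three cases.

- If $s_t\to\infty$, then $\pi_t-\hat\pi_t$ is bounded by (14). So $\|p_t-\hat\pi_t\|=O(\sqrt{s_t})$, and (15) follows.
- If eventually $s_t=1$ and $\lim\Delta_t>0$, then (15) follows from Lemma 2(i).
- If eventually $s_t=1$ and $\Delta_t\to0$, then $\hat\pi_t$ converges by Lemma 1(v), and $\pi_t$ has the same limit. Provided $\sum\alpha_t=\infty$, so does $p_t$ by (A1), and (15) follows.

To finish the third case, suppose $\sum\alpha_t<\infty$. Apply (A2) to $C_t(q)$ for each $q\in\mathcal P^\star$. For all large $t$ we find that $C_t$ vanishes on $\mathcal P^\star$, and so $h_t=0$. Take a large $t$ with $\alpha_t>0$. Since $h_{t+1}=0$, we have $\pi_t\in\mathcal P^\star$, so $g_t=0$. The step is null because $\Delta_{t+1}>0$, and $v_t\ne w_t$ because $w_t\to0$. Then (7) gives $\alpha_t=0$, a contradiction. This proves (15).

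By (15) and the test in Step 3, all large $t$ satisfy

$$\theta^\star-\theta(\pi_t)\ge\Delta_{t+1}/2>h_{t+1}.$$

But $h_{t+1}$ is a convex combination of $\theta^\star-\theta(\pi_t)$ and $h_t$. Hence $h_{t+1}\ge h_t\ge0$, and $h_{t+1}>h_t$ whenever $\alpha_t>0$. This contradicts $h_t\to0$. □

## 5. Convergence properties

### 5.1. A boundedness lemma

The estimates so far give only $\|w_t\|=O(\sqrt{\Phi_t})$. To remove the square root we use a variable-step form of the perceptron boundedness theorem of Block and Levin [4]. Closely related bounds for relaxed projections appear in [14, 3, 15], and we claim no novelty for the lemma. The idea of deriving a $1/t$ rate for averages from such a bound comes from herding [8].

**Lemma 6.** *For every finite set $\mathcal U\subset\mathbb R^m$ there is $K$ with the following property. Let $\beta>0$, and suppose that for $0\le i<k$*

$$W_{i+1}=W_i+\lambda_iu_i,\qquad\lambda_i>0,\qquad u_i\in\mathcal U,\qquad\langle u_i,W_{i+1}\rangle\le\beta.$$

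*Then $\|W_k\|\le K(\|W_0\|+\beta)$.*

*Proof.* Join the points by segments and call the resulting path $\beta$-admissible. Every point $W$ of the $i$th segment satisfies $\langle u_i,W\rangle\le\beta$, so subpaths are admissible too.

We use induction on $|\mathcal U|$, the empty set being trivial. By projection and homogeneity, it suffices to bound the 1-admissible paths in $\operatorname{span}\mathcal U$ that start in the unit ball. Suppose that for each integer $j\ge2$ one of them ends at norm $2j$, and let $X_j$ be its last point of norm $j$.

After passing to a subsequence, for each $u\in\mathcal U$ the sequence $|\langle u,X_j\rangle|$ is bounded or tends to infinity. Let $\mathcal U_0$ consist of the vectors of the first kind. It is a proper subset of $\mathcal U$, because $X_j\in\operatorname{span}\mathcal U$ and $\|X_j\|\to\infty$. If $P$ is the orthogonal projection onto $\operatorname{span}\mathcal U_0$, then $PX_j$ is bounded.

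Write the points after $X_j$ as $X_j+Y+Z$, where $Y$ collects the moves along $\mathcal U_0$ and $Z$ the others. Follow the path until it ends or the coefficients in $Z$ sum to 1. On this portion $Z$ is bounded, and $PX_j+Y$ traces a path that is admissible for $\mathcal U_0$ with $\beta=1+\max_{u\in\mathcal U}\|u\|^2$. By induction, $Y$ is bounded uniformly in $j$. For large $j$ the portion therefore stops short of norm $2j$, and the coefficients in $Z$ do sum to 1.

Each $u\notin\mathcal U_0$ used on this portion satisfies $\langle u,X_j\rangle\le1-\langle u,Y+Z\rangle=O(1)$, while $|\langle u,X_j\rangle|\to\infty$. At the end of the portion we thus have

$$\|X_j+Y+Z\|^2-j^2=2\langle X_j,Z\rangle+O(1)\to-\infty.$$

So the path drops below norm $j$ after $X_j$, contrary to the choice of $X_j$. □

### 5.2. The main result

**Theorem 1.** *Let (1) be feasible, let $\Psi$ be a polytope, and let the oracle return vertices. Consider a run of RVA with arbitrary $\pi_0$, $s_1>0$ and $m_1\in(0,1)$, and with no terminal iteration. Suppose that either*

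*(a) rule (S) is used from some iteration on, or*

*(b) the stepsize is eventually constant and the run does not stall.*

*Then the following hold.*

*(i) The stepsize is eventually constant.*

*(ii) The sequences $\hat\pi_t$, $\pi_t$ and $p_t$ converge to the same point of $\mathcal P^\star$.*

*(iii) The dual gaps $\theta^\star-\theta(\hat\pi_t)$, $\theta^\star-\theta(\pi_t)$ and $\theta^\star-\theta(p_t)$ are $O(1/t)$. So are*

$$\delta_t,\qquad\|Az_t-b\|,\qquad|\langle c,z_t\rangle-\theta^\star|,\qquad\operatorname{dist}(z_t,\mathcal X^\star).$$

*(iv) There is $\kappa>0$ such that $\delta_t\ge\kappa/t$ and $\|Az_{t-1}-b\|+\|Az_t-b\|\ge\kappa/t$ for all large $t$.*

*Proof.* (i) This follows from Lemmas 5 and 4. Scale the final stepsize to 1, and consider only large $t$ in what follows.

(ii) By Lemma 4, $0<V_t\le(1+2\Lambda/m_1)\Phi_t\le(1+2\Lambda/m_1)g_t$. So (10) gives $V_{t+1}\le V_t-\kappa_0V_t^2$ for some $\kappa_0>0$. Hence $1/V_{t+1}\ge1/V_t+\kappa_0$. With (6), Lemma 1(iii) and Lemma 4, we obtain

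$$\Phi_t=O(1/t),\quad\|w_t\|+\|p_t-\hat\pi_t\|=O(\sqrt{\Phi_t}),\quad\Delta_t+h_t+|a_t|+g_t+\delta_t=O(\Phi_t). \tag{16}$$

By Lemma 1(v), $\hat\pi_t$ is a Cauchy sequence. Its limit is optimal, and by (16) it is also the limit of $\pi_t$ and $p_t$.

(iii) The main task is to prove

$$\|w_t\|=O(\Phi_t). \tag{17}$$

Since $D_t=O(\Phi_t)$, Lemma 3 applies, and its item (ii) gives $\alpha_t\to0$. Also $\|v_t-w_t\|\ge\sigma/2$. At null steps (9) therefore gives $\alpha_t=O(\Phi_t)$. By Lemma 3(iii), both kinds of step satisfy

$$\Phi_{t+1}\ge(1-\alpha_t)\Phi_t\left(1-O(\Phi_t^{3/2})\right). \tag{18}$$

Fix a large $t_1$ and put $\Omega_t:=\prod_{j=t_1}^{t-1}(1-\alpha_j)^{-1}$. Since $\sum\Phi_t^{3/2}<\infty$, (18) implies

$$\max_{t_1\le j\le t}\Omega_j\Phi_j=O(\Omega_t\Phi_t). \tag{19}$$

The vectors $W_j:=\Omega_jw_j$ satisfy $W_{j+1}=W_j+\alpha_j\Omega_{j+1}v_j$. Suppose $\alpha_j>0$. By Lemma 1(iv), $\langle v_j,w_{j+1}\rangle$ equals $g_{j+1}$ at a serious step, and $g_{j+1}+\langle v_j,w_j\rangle$ at a null step. Lemma 1(iii) then gives

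$$\langle v_j,W_{j+1}\rangle\le\Omega_{j+1}(g_{j+1}+\Delta_{j+1})=O(\Omega_{j+1}\Phi_{j+1}).$$

Apply Lemma 6 with $\mathcal U=\mathcal V$ to $W_{t_1},\dots,W_t$, omitting the steps with $\alpha_j=0$. By (19), we may take $\beta=O(\Omega_t\Phi_t)$, and also $\|W_{t_1}\|=O(\Omega_t\Phi_t)$. Hence $\|W_t\|=O(\Omega_t\Phi_t)$, which is (17).

The bounds in (iii) now follow from (16), (17) and the relations

$$\theta^\star-\theta(p_t)\le h_t,\qquad\theta^\star-\theta(\pi_t)\le\Delta_t+G\|w_t\|,$$

$$Az_t-b=w_t,\qquad\langle c,z_t\rangle-\theta^\star=a_t-h_t-\langle w_t,\hat\pi_t\rangle.$$

For the distance to $\mathcal X^\star$, apply Hoffman's theorem to the system $x\in\Psi$, $Ax=b$, $\langle c,x\rangle=\theta^\star$.

(iv) At a serious step with $\alpha_t>0$, (8) gives $\alpha_t\|v_t-w_t\|^2=g_t-\langle w_t,v_t-w_t\rangle$, which is $O(\Phi_t)$ by (17). Thus $\alpha_t=O(\Phi_t)$ at every step. Now (18) yields $1/\Phi_{t+1}\le1/\Phi_t+O(1)$, so $1/\Phi_t=O(t)$. It remains to use $\Phi_t\le g_t\le\delta_t$ and the first inequality in (10). □

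In particular, the stopping test $\delta_t\le\delta_{\min}$ of [1, Section 6.1] is met within $O(1/\delta_{\min})$ iterations. For constant stepsizes we obtain the following alternative.

**Corollary 1.** *A run with eventually constant stepsize and no terminal iteration either satisfies all conclusions of Theorem 1, or has $\liminf\|Az_t-b\|>0$ and finitely many serious steps.*

*Proof.* Combine Theorem 1 with Lemma 2(ii). □

## 6. Further results

### 6.1. How large must a constant stepsize be?

Proposition 1 shows that the constant 60 below cannot be replaced by any number smaller than 1. The proof uses the classical fact that short supergradient steps approach every point with a sufficiently better value.

**Theorem 2.** *Consider a run with $s_t\equiv s$ and no terminal iteration.*

*(i) If $s\ge60\,\Delta_1/\sigma^2$, then either all conclusions of Theorem 1 hold, or $p_t\in\mathcal P^\star$ for all large $t$. In both cases $\theta^\star-\theta(p_t)=O(1/t)$.*

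*(ii) There is $K$, depending only on $\rho$ and $m_1$, such that all conclusions of Theorem 1 hold if $s\ge K\Delta_1/\sigma^2$.*

*Proof.* For (ii), note that $p_1=\hat\pi_1$ and $\varphi_1=s\sigma/4$. Lemma 4 with $\tau=1$ and $M=0$ excludes stalling when $s\ge4\Delta_1/(\xi\sigma^2)$.

For (i), scale so that $s=1$, and suppose the run stalls. It suffices to show that $h_t=0$ for large $t$.

*The numbers $g_t$ are positive.* We have $g_1>0$. Suppose $g_t>0$. After a serious step, $a_{t+1}=(1-\alpha_t)g_t\ge0$, and $g_{t+1}>0$ because $C_{t+1}\not\equiv0$. At a null step $\alpha_t>0$, and Lemma 1(iii), (iv) give

$$g_{t+1}=\alpha_t\langle v_t,v_t-w_t\rangle\ge\tfrac{59}{60}\alpha_t\|v_t\|^2>0. \tag{20}$$

By the proof of Lemma 2, it follows that $g_t\to0$.

*The final null steps are short.* By Lemma 2(ii) there is a last center. Translate it to the origin, so that $\pi_t=w_t$ in the final sequence of null steps. Let $\Delta$ and $D\le\sigma/60$ be the final values of $\Delta_t$ and $D_t$. They are positive, by (6) and $\Phi_\infty<0$.

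The quantity $a_t+\frac14\|w_t\|^2=g_t-\frac34\|w_t\|^2$ is nonnegative at the start of the final sequence, and negative for large $t$. Let $T$ be the last index at which it is nonnegative.

For $t>T$, (6) gives $\|w_t\|<4D\le\sigma/15$, and so $g_t<\sigma^2/300$. By (20), $\alpha_t\|v_t\|^2\le\sigma^2/295$ for $t\ge T$. Using $(1-\alpha_T)w_T=w_{T+1}-\alpha_Tv_T$ and then (9), we obtain

$$0<\alpha_t<1,\qquad\|w_t\|\le\sigma/12,\qquad g_t\le\sigma^2/200\qquad(t\ge T). \tag{21}$$

*The sampling points converge.* Suppose $\sum\alpha_t=\infty$. Then (A1) gives $\limsup\|p_t\|\le4D$, so $\limsup\delta_t\le32D^2\le8\Delta/15$. The null-step inequality and (A1) give $\liminf h_t\ge7\Delta/15$. But (6) gives $\limsup h_t\le D^2/2\le\Delta/120$, a contradiction.

Hence $\sum\alpha_t<\infty$, and $\pi_t$ has a limit $\pi_\infty$. Moreover,

$$y_t:=C_t(\pi_\infty)=g_t+\langle w_t,\pi_\infty-\pi_t\rangle\to0.$$

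If $\pi_\infty\in\mathcal P^\star$, then $h_t\le y_t\to0$, and (A2) gives $h_t=0$ for $t\ge T$, as required. We now assume $\theta(\pi_\infty)<\theta^\star$ and derive a contradiction.

*The limit improves on each $\pi_t$ by at least $g_t$.* Put $\lambda_t:=\min\{\theta^\star,\theta(\pi_t)+g_t\}$, which tends to $\theta(\pi_\infty)$. We claim that $\lambda_t\le\theta(\pi_\infty)$ for all $t\ge T$.

If not, there is a last index $\tau\ge T$ maximizing $\lambda_t$ over $t\ge T$. Then $\lambda_\tau-\theta(\pi_t)>g_t$ for $t>\tau$. Let $\gamma:=g_\tau$. By concavity and (3), the segment from $\pi_\tau$ to its nearest point in $\mathcal P^\star$ contains a point $q$ with

$$\theta(q)\ge\lambda_\tau,\qquad\sigma\|q-\pi_\tau\|\le\lambda_\tau-\theta(\pi_\tau)\le\gamma.$$

Let $R_t:=\|\pi_t-q\|$ and $S_t:=\Phi_\tau-\Phi_t=\frac12\sum_{j=\tau}^{t-1}\alpha_jg_j$. Since $\pi_{t+1}=\pi_t+\alpha_t(v_t-w_t)$, relations (5), (9) and (21) give

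$$R_{t+1}^2+S_{t+1}\le R_t^2+S_t-2\alpha_t\left(\lambda_\tau-\theta(\pi_t)-\frac{\sigma R_t}{12}\right)+\frac32\alpha_tg_t. \tag{22}$$

We show by induction that $R_t^2+S_t\le4\gamma^2/\sigma^2$ for $t>\tau$. At $t=\tau$ the bracket in (22) is nonnegative and $\alpha_\tau\le(12/11)^2\gamma/\sigma^2$, so the bound holds at $\tau+1$. If it holds at $t>\tau$, then $\|w_t-w_\tau\|\le3\gamma/\sigma$ and $S_t\le\gamma/50$. Therefore

$$g_t=\gamma-S_t+\tfrac12\left(\|w_t\|^2-\|w_\tau\|^2\right)\ge\gamma-\frac\gamma{50}-\frac\gamma4\ge\frac{2\gamma}3\ge\frac{\sigma R_t}3.$$

The bracket in (22) is then at least $\frac34g_t$, so the bound holds at $t+1$. Thus $g_t\ge2\gamma/3$ for all $t>\tau$, contrary to $g_t\to0$. This proves the claim.

*Conclusion.* Since $\theta(\pi_\infty)<\theta^\star$, the claim and (5) give $\ell_t(\pi_\infty)\ge g_t$. Hence $y_{t+1}\ge(1-\alpha_t)y_t+\alpha_tg_t$ for $t\ge T$. By (A2) all these $y_t$ are nonpositive, and since $\alpha_tg_t>0$ they are negative. Therefore

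$$y_{t+1}-y_t>\alpha_tg_t=2(\Phi_t-\Phi_{t+1}).$$

Sum from $T$ on, and use $\Phi_\infty=-\frac12\|\pi_\infty\|^2$ and $a_T\ge-\frac14\|w_T\|^2$:

$$0>y_T+2\Phi_T-2\Phi_\infty=3a_T+\|w_T\|^2+\langle w_T,\pi_\infty\rangle+\|\pi_\infty\|^2\ge\left\|\tfrac12w_T+\pi_\infty\right\|^2.$$

This is impossible. □

In the second alternative of (i) the dual problem is solved exactly, but we make no claim about $z_t$. Rule (S) has no such exception.

### 6.2. Comparison with BVA

The method BVA [1, Section 6.2] replaces $E_t$ in (4) by the linearization error $e_t:=L(x_t,\hat\pi_{t+1})-\theta(\hat\pi_{t+1})$. It replaces $\hat E_t$ by the aggregate error $\mathcal E_t$, where $\mathcal E_1=0$ and, along null steps, $\mathcal E_{t+1}=\alpha_te_t+(1-\alpha_t)\mathcal E_t$. Its expected gain is $s_t\|w_t\|^2+\mathcal E_t$. When all the errors vanish, BVA inherits the classical zigzagging of the Frank–Wolfe method [5].

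**Proposition 2.** *There are an instance of (1), a starting point and a vertex oracle for which BVA, with any positive stepsizes, satisfies $\sqrt t\,\|Az_t-b\|\to1/2$.*

*Proof.* Let $\Psi$ be the unit simplex of $\mathbb R^3$, let $c=0$ and $b=0$, and let $A$ have columns $(1,1)$, $(1,0)$, $(-1,0)$. Take $\pi_0=0$, and let the oracle return the first vertex there. The center is optimal, so all steps are null while $w_t\ne0$. All errors vanish, so $w_{t+1}$ is the point of least norm in $[w_t,v_t]$.

Suppose $w_t=(\mu,\nu)$ with $\mu\ne0$ and $\nu>0$, as holds for $t=1$. Then $v_t=(-\operatorname{sign}\mu,0)$, whatever $s_t$ is. Since $\langle v_t,w_t\rangle<0$, the point $w_{t+1}$ is interior to the segment, and

$$\langle v_t,w_{t+1}\rangle=\|w_{t+1}\|^2=\frac{\nu^2}{(1+|\mu|)^2+\nu^2}.$$

So $w_{t+1}$ has the same form, and its first coordinate has absolute value $\|w_{t+1}\|^2$. For $r_t:=\|w_t\|^2$ we obtain $r_2=1/5$ and

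$$\frac1{r_{t+1}}=\frac1{r_t}+\frac4{1-r_t}\qquad(t\ge2).$$

Hence $tr_t\to1/4$. □

Under our standing assumptions, the primal behaviour of the two methods is as follows.

| Method | Stepsize | Primal infeasibility |
|---|---|---|
| RVA | rule (S) | exact solution or $O(1/t)$, on every instance |
| RVA | constant, at least $K\Delta_1/\sigma^2$ | exact solution or $O(1/t)$, on every instance |
| RVA | constant, below $\Delta_1/\sigma^2$ | may stay away from zero |
| BVA | arbitrary | may be of exact order $1/\sqrt t$ |

The experiments in [1] favoured the primal estimates of RVA over those of BVA. They used a different stepsize rule, which our theorems do not cover, and we have not tested rule (S) numerically.
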